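# How Sparse Can a Completable Tensor Process Be? Two Modes versus Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Tillinghast and Zhe (2021) use Gamma processes to generate $K$-mode tensors whose number of entries $N$ is of smaller order than their size $S$. We determine how much sparser such a process can be while its missing values remain predictable. We take the values to be noisy evaluations of a Gaussian process, with RBF kernel, at i.i.d. node embeddings that are independent of the entry indices. A process is *completable* if the mean squared error over the whole tensor can be driven to zero.

For $K=2$, every completable process that is exchangeable and dissociated has $N=S^{1-o(1)}$ almost surely. The same holds for every $K$ when the Gamma processes are replaced by completely random measures with finite mean. For $K\ge3$, heavy tails remove this barrier. Given any function $g\to\infty$, changing only the Lévy measure yields a completable process with $N\le g(S)S^{1/K}$ with probability tending to one. No bounded $g$ is possible.

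## 1. Introduction

A generative model for sparse tensors has two jobs. It should produce few entries, and those entries should be enough to learn the nodes. NEST (Tillinghast and Zhe, 2021) draws node sociabilities from Gamma processes, entry indices from a Poisson process, and entry values from a Gaussian process (GP). Its guarantee, $N=o(S)$, concerns the first job. The bounds of Wang et al. (2022) show that this sparsity is mild: the density $N/S$ is $S^{-o(1)}$.

Polynomial sparsity alone is easy to obtain, for example with generalized Gamma processes (Caron and Fox, 2017). However, a positive fraction of the nodes then appear in just one entry (Caron et al., 2023), and one noisy value cannot determine an embedding. The meaningful question is how far the guarantee can be improved while consistent prediction remains possible.

We answer this question for the value model of Section 2. The answer depends on the number of modes.

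* **A criterion.** A process built from one completely random measure (CRM) per mode is completable if and only if the degree of a typical node diverges in every mode. In particular, the Gamma tensor process is completable.
* **A lower bound.** For an exchangeable, dissociated matrix process, density $S^{-\gamma}$ forces a prediction error of at least a constant times $\gamma$ along a subsequence. No moment or regular variation assumption is needed. The same holds for CRM processes with finite mean and any number of modes. Every subpolynomial density is compatible with completion, so the barrier is exact.
* **A construction.** For $K\ge3$ there are completable CRM processes in which, with probability tending to one, the number of entries per node is below any prescribed diverging function of $S$. This is optimal.

Thus a completable, exchangeable, dissociated process with polynomial sparsity exists exactly when $K\ge3$. The reason is that rapid growth in the number of nodes needs nodes whose entries all pass through one other node. In a matrix such a node has degree one. In a tensor, a third mode can still give it many entries.

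## 2. Background

**Tensor Processes.** Let $K\ge2$. A *tensor process* is a random set $T\subset[0,\infty)^K$ of entries that is finite in bounded boxes and not almost surely empty. The coordinates of an entry are the labels of its nodes. Put $T^\alpha=T\cap[0,\alpha)^K$. A node is *active* if it occurs in $T^\alpha$, and its *degree* is the number of entries that contain it. We write $M_k$ for the number of active nodes in mode $k$, $N=|T^\alpha|$ and $S=\prod_kM_k$. Limits are as $\alpha\to\infty$, and "whp" means with probability tending to one.

All processes in this paper have two properties.

* **Exchangeable.** The law of $T^\alpha$ is unchanged when its active nodes receive fresh i.i.d. uniform labels in $[0,\alpha)$.
* **Dissociated.** The restrictions of $T$ to boxes whose sides are disjoint in every mode are independent.

This is exchangeability of point processes, which permits sparsity, unlike exchangeability of arrays. For $K=2$ the class includes every bipartite graphex process with a non-random graphex (Veitch et al., 2017; Borgs et al., 2019). The *sparsity exponent* is
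$$\gamma=\limsup_{\alpha\to\infty}\Big(1-\frac{\log N}{\log S}\Big).$$
Since $N\ge\max_kM_k\ge S^{1/K}$, we have $0\le\gamma\le1-1/K$.

**CRM Processes.** Let $\rho_1,\dots,\rho_K$ be nonzero measures on $(0,\infty)$ with $\int\min(1,w)\rho_k(dw)<\infty$. The labels and weights of mode $k$ form a Poisson process with intensity $d\theta\,\rho_k(dw)$, independently across modes. A tuple of nodes with weights $w_1,\dots,w_K$ receives $\mathrm{Poisson}(w_1\cdots w_K)$ *draws*, and it is an entry if it receives at least one. Model (2) of Tillinghast and Zhe (2021) is the case $\rho_k(dw)=w^{-1}e^{-w}dw$. Mode $k$ has *finite mean* if $\int w\,\rho_k(dw)<\infty$. Its Laplace exponent is $\psi_k(t)=\int(1-e^{-tw})\rho_k(dw)$.

**Entry Values and Completion.** Every node has an independent embedding, uniform on $[0,1]^d$. Let $\mathbf x_{\mathbf i}$ concatenate the embeddings of the nodes of a tuple $\mathbf i$. Each entry is observed once, with value
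$$y_{\mathbf i}=f(\mathbf x_{\mathbf i})+\varepsilon_{\mathbf i},\qquad \varepsilon_{\mathbf i}\sim\mathcal N(0,\tau^{-1}).\tag{1}$$
Here $0<\tau<\infty$, and $f$ is a centered GP with kernel $\exp(-\eta\|\mathbf x-\mathbf x'\|^2/2)$, $\eta>0$. The function, the embeddings, the noise variables and $T$ are independent. This is the value layer of NEST's Model-I with two changes: the embeddings lie in a fixed cube, and the sociabilities are not inputs to $f$.

Choose a cell $\mathbf I=(I_1,\dots,I_K)$ uniformly from the $S$ cells spanned by the active nodes. The risk is
$$\mathcal R(\alpha)=\inf_{\hat y}\mathbb E\,(\hat y-f(\mathbf x_{\mathbf I}))^2,$$
where $\hat y$ may use $\mathbf I$, $T^\alpha$ and the observed values. We ignore the event that $T^\alpha$ is empty, whose probability tends to zero. The process is **completable** if $\mathcal R(\alpha)\to0$. Its *singleton fraction* is
$$\zeta=\max_k\limsup_{\alpha\to\infty}\mathbb P(\deg I_k=1).$$

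## 3. Model

All statements about completion refer to the value model (1). Proofs are in the supplementary material.

### 3.1. Completable Tensor Processes

We first reduce completion to a question about degrees.

**Theorem 3.1.**

*(a) For each $q\ge1$ there is $c_q>0$, depending only on $q,K,d,\eta,\tau$, such that every tensor process satisfies $\mathcal R(\alpha)\ge c_q\,\mathbb P(\deg I_k\le q)$ for all $k$. In particular, completability implies $N/\max_kM_k\to\infty$ in probability.*

*(b) A CRM process is completable if and only if $\deg I_k\to\infty$ in probability for every $k$.*

Part (b) needs no rate of divergence. It also allows all the entries of a node to share their nodes in all but one of the other modes.

**Corollary 3.1.1.** *A CRM process is completable if every $\psi_k$ is slowly varying at infinity and at least two modes have finite mean. This includes the Gamma tensor process, for which $\psi_k(t)=\log(1+t)$.*

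### 3.2. Sparse Processes with Three or More Modes

Changing the tail of one Gamma process already gives polynomial sparsity.

**Proposition 3.2.** *Let $K\ge3$. In the Gamma tensor process, add to $\rho_1$ the law of $e^Y$, where $\mathbb P(Y>y)=y^{-(K-1)}$ for $y\ge1$. The resulting process is completable, and $N\le S^{K/(K+1)+o(1)}$ almost surely.*

To reach the optimum we use weights on well-separated scales. Let $(L_m)_{m\ge1}$ be nondecreasing and unbounded, with $2\le L_m$ and $L_{m+1}\le2L_m$. Put $A=3K-4$, $B=5K$, and
$$\beta_0=1,\qquad\beta_m=L_1\cdots L_m,\qquad h_m=\beta_m^B,\qquad s_m=\frac1{h_m\,h_{m-1}^{K-2}}.$$
Every mode uses the Lévy measure
$$\rho=\sum_{m\ge0}\beta_m^{-1}\,\delta_{h_m}+\sum_{m\ge1}\beta_m^{A}\,\delta_{s_m}.\tag{2}$$
Nodes of weight $h_m$ are *hubs of level $m$*, and nodes of weight $s_m$ are *leaves of level $m$*.

The first hubs of level $m$ arrive near time $\beta_m$ and activate the leaves of level $m$. Such a leaf needs only one new hub. It can fill its other $K-2$ positions with hubs of level $m-1$, of which there are already about $L_m$ per mode. It therefore has large degree as soon as it appears.

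**Theorem 3.3.** *Let $K\ge3$. The CRM process with Lévy measure (2) is completable. Moreover:*

*(a) For every function $g$ with $g(s)\to\infty$, the sequence $(L_m)$ can be chosen so that whp*
$$N\le g(S)\min_kM_k\le g(S)\,S^{1/K}.$$

*(b) If $L_m=(m+3)^3$, then almost surely $N\le(\log S)^{18K}S^{1/K}$ for all large $\alpha$. Hence $\gamma=1-1/K$.*

By Theorem 3.1(a), part (a) is false for bounded $g$, whatever tensor process is used.

### 3.3. Lower Bounds

Both the third mode and the heavy tails are necessary.

**Theorem 3.4.** *There are an absolute constant $C$ and a function $\Psi$, with $\Psi(z)\le Cz$ and $\Psi(z)/z\to1$ as $z\downarrow0$, such that the following holds. Every exchangeable, dissociated process with $K=2$ satisfies $\gamma\le\Psi(\zeta)$ almost surely. Consequently*
$$\limsup_{\alpha\to\infty}\mathcal R(\alpha)\ge(c_1/C)\,\gamma\quad\text{a.s.}$$
*If the process is completable, then $N=S^{1-o(1)}$ almost surely.*

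**Theorem 3.5.** *For $K\ge2$, a CRM process with finite mean in every mode satisfies, almost surely,*
$$\gamma\le\frac{(K-1)\zeta}{1+(K-1)\zeta}.$$
*If it is completable, then $N=S^{1-o(1)}$ almost surely. Equality holds in the display, with $\zeta=\sigma$, for generalized Gamma processes with a common index $\sigma\in(0,1)$.*

The equality case with $K=2$ shows that the slope one of $\Psi$ at zero is optimal. The term $o(1)$ cannot be quantified either.

**Proposition 3.6.** *Let $K\ge2$, and let $g\ge1$ be nondecreasing with $g(s)=s^{o(1)}$. There is a completable CRM process, with finite mean in every mode, such that almost surely $N\le S/g(S)$ for all large $\alpha$.*

## 4. Algorithm

We prove Theorem 3.1(b) with a nearest-neighbor predictor. A *context* for mode $k$ is a tuple with one node from each other mode. A family of $q\ge2$ distinct contexts is a *sunflower* if, in each mode, their nodes are all equal or all distinct. Modes of the second kind are *free*. At least one mode is free.

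An *$(n,q)$-scaffold* for $\mathbf I$ consists, for every $k$, of a sunflower $b_{k1},\dots,b_{kq}$ and a set $\mathcal A_k\not\ni I_k$ of $n$ nodes of mode $k$, called *anchors*. We require that:

1. $(v,b_{ks})$ is an entry for every $k$, every $s$ and every $v\in\mathcal A_k\cup\{I_k\}$;
2. every tuple in $\mathcal A_1\times\dots\times\mathcal A_K$ is an entry;
3. no anchor occurs in any of the contexts.

Fix $p\le n$. The predictor selects a scaffold by a rule that uses only $T^\alpha$ and $\mathbf I$, and it returns $0$ if there is none. For $a\in\mathcal A_k$ it computes
$$D_k(a)=\frac1q\sum_{s=1}^q\big(y_{(I_k,b_{ks})}-y_{(a,b_{ks})}\big)^2.$$
It takes the $p$ anchors $a_{k1},\dots,a_{kp}$ with the smallest $D_k$, and returns
$$\hat y=\frac1p\sum_{r=1}^py_{(a_{1r},\dots,a_{Kr})}.\tag{3}$$

**Lemma 4.1.** *In a CRM process with $\deg I_k\to\infty$ in probability for all $k$, an $(n,q)$-scaffold exists whp for every fixed $n$ and $q$.*

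**Lemma 4.2.** *Given $\epsilon>0$, there are $p,n,q$ such that (3) has conditional mean squared error at most $\epsilon$, for every $(T^\alpha,\mathbf I)$ that has an $(n,q)$-scaffold.*

**Complexity.** For fixed $n$ and $q$, exhaustive search for a scaffold takes time polynomial in $N$. The predictor serves as a proof of consistency. We claim no convergence rate for it.

## 5. Related Work

CRM graphs were introduced by Caron and Fox (2017) and extended to tensors by Tillinghast and Zhe (2021). Tillinghast et al. (2022) give a hierarchical version. Wang et al. (2022) bound the density of the Gamma process from both sides, with an upper bound of order $(\log\alpha)^{-K}$. These works prove sparsity but not consistency of value prediction.

The closest result to Theorem 3.4 is due to Caron et al. (2023). They assume an integrable graphon whose marginal is regularly varying with index $\sigma$, together with a codegree condition. They show that the fraction of degree-one nodes tends to $\sigma$, and that the number of edges is the number of nodes to the power $2/(1+\sigma)+o(1)$. Our inequality needs none of these assumptions, and Theorem 3.3 shows that it fails with three modes. Models with nearly linearly many edges are also known (Janson, 2018; Caron et al., 2023; Kilian et al., 2025). In the examples with power-law weights, degree-one nodes dominate. Spencer and Shalizi (2023) obtain sparse and learnable networks, in a latent position setting, by giving up exchangeability.

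Scaffolds resemble the Cross design of Zhang (2019), which completes low-rank tensors from linearly many entries chosen by the experimenter. Here the pattern must arise from one fixed exchangeable process, at all large sizes, and the value function is nonparametric. Comparing observed profiles is a standard idea for latent variable models (Li et al., 2020). Our patterns are far from uniform, so they do not conflict with the computational barrier of Barak and Moitra (2016).

The proof of Theorem 3.4 uses the node subsampling of Veitch and Roy (2019), which Naulet et al. (2017) use to estimate $\sigma$. It also adapts the independent-copies argument of Bollobás and Thomason (1987). The occupancy formulas in Appendix A are classical (Gnedin et al., 2007).

## 6. Conclusion

If values following (1) are to remain predictable, the guarantee $N=o(S)$ can be improved only by subpolynomial factors for exchangeable, dissociated matrices and for finite-mean CRM tensors. With three or more modes and heavy tails, it can be improved to $S^{1/K}$ times any diverging factor, in probability, and no further. We leave open whether the logarithmic factor in the almost sure bound is needed, and what happens when $f$ also depends on the sociabilities.

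# Supplementary Material

## A. Preliminaries

The counts $N$ and $M_k$ are nondecreasing in $\alpha$. To prove an almost sure growth bound, we may therefore apply Borel–Cantelli along $\alpha=2^n$. We call this the *dyadic argument*.

**Lemma A.1.** *For every tensor process there is $c>0$ such that almost surely $N\ge c\alpha^K$ and $M_k\ge c\alpha$ for all large $\alpha$. Hence, if $M_k\le\alpha^{1+\sigma+o(1)}$ for all $k$, then $\gamma\le\sigma/(1+\sigma)$.*

*Proof.* Divide $[0,n)^K$ into unit cubes. By exchangeability, each contains an entry with the same probability $\pi>0$. These events are independent for cubes that differ in every coordinate. The number of occupied cubes thus has mean $\pi n^K$ and variance at most $Kn^{2K-1}$. Chebyshev's inequality and the dyadic argument give the bound on $N$. The strong law for the diagonal cubes gives the bound on $M_k$. ∎

**Conditioning on the other modes.** In a CRM process, let $W_l$ be the total weight of mode $l$ in $[0,\alpha)$, and put $P_k=\prod_{l\ne k}W_l$. The weight of a context is the product of the weights of its nodes.

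Given the modes other than $k$, a node of weight $w$ receives $\mathrm{Poisson}(wP_k)$ draws. Each draw picks a context independently, with probability proportional to its weight. The nodes of mode $k$, marked by their draws, form a Poisson process. Hence $M_k\sim\mathrm{Poisson}(\alpha\psi_k(P_k))$, and $I_k$ has exactly $j\ge1$ draws with probability $\pi_j(P_k)$, where
$$\pi_j(t)=\frac1{\psi_k(t)}\int\frac{(tw)^je^{-tw}}{j!}\rho_k(dw).$$
Put $\chi_k(t)=t\psi_k'(t)/\psi_k(t)$. Since $x^je^{-x}/j!\le2^j(x/2)e^{-x/2}$,
$$\pi_1(t)=\chi_k(t),\qquad\pi_j(t)\le2^j\chi_k(t/2).\tag{4}$$

Suppose some mode $l\ne k$ has finite mean. Then $W_l/\alpha$ converges to a positive constant, and the largest weight in mode $l$ is $o(\alpha)$ in probability. Therefore:

(F) Any fixed number of independent draws have distinct contexts whp.

## B. Proofs for Sections 3.1 and 4

**Proof of Theorem 3.1(a).** Condition on $T^\alpha$ and $\mathbf I$, with $\deg I_k\le q$. Reveal $f$ and all embeddings except the embedding $u$ of $I_k$. Only the entries of $I_k$ carry information about $u$.

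Under two values $u,u'$, these entries have Gaussian densities $\phi_u,\phi_{u'}$ with covariance $\tau^{-1}\mathrm{Id}$. Their means are at most $2\sqrt q\,\|f\|_\infty$ apart. With $\Phi$ the standard normal distribution function,
$$\int\min(\phi_u,\phi_{u'})\ge2\Phi(-\sqrt{\tau q}\,\|f\|_\infty).$$
Let $x$ collect the other embeddings of $\mathbf I$. Use $(\hat y-a)^2+(\hat y-b)^2\ge(a-b)^2/2$ and average over independent uniform $u,u'$. The conditional risk is at least
$$c_q=\tfrac12\,\mathbb E\big[(f(u,x)-f(u',x))^2\,\Phi(-\sqrt{\tau q}\,\|f\|_\infty)\big]>0.$$
Finally, $N/M_k=\mathbb E[\deg I_k\mid T^\alpha]\ge q\,\mathbb P(\deg I_k>q\mid T^\alpha)$ for every $q$, which gives the last assertion. ∎

**Proof of Lemma 4.1.** We use the sunflower lemma of Erdős and Rado (1960): any family of more than $r!(q-1)^r$ distinct $r$-element sets contains $q$ sets whose pairwise intersections all coincide. Thus any $q^*=(K-1)!\,q^{K-1}$ distinct contexts contain a sunflower of size $q$. Call a node *heavy* if its weight is at least $\epsilon$. Call a context heavy if all its nodes are.

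*Step 1: heavy sunflowers.* Choose $\epsilon_0$ with $\rho_l[\epsilon_0,\infty)>0$ for all $l$, and let $\epsilon<\epsilon_0$. By the law of large numbers there is $c>0$, independent of $\epsilon$, such that whp every mode retains weight at least $c\alpha$ after any $q^*$ nodes are deleted. The nodes of mode $l$ that are not heavy have total weight $(\nu_l(\epsilon)+o(1))\alpha$, where $\nu_l(\epsilon)=\int_{(0,\epsilon)}w\,\rho_l(dw)$ tends to $0$ with $\epsilon$.

The choice of $I_k$ depends on the draws only through their number at each node of mode $k$. Given the weights, its contexts are therefore an initial segment of an i.i.d. sequence.

Condition on the first $j<q^*$ distinct terms of this sequence. The next distinct term is sampled by weight from the remaining contexts. Fix $l\ne k$. The remaining contexts have total weight at least $c\alpha P_k/W_l$, as we see by keeping only those whose node in mode $l$ is new. The contexts whose node in mode $l$ is not heavy have total weight $(\nu_l(\epsilon)+o(1))\alpha P_k/W_l$.

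So the first $q^*$ distinct terms are all heavy, except with probability at most $q^*\sum_l\nu_l(\epsilon)/c+o(1)$. Since $\deg I_k\ge q^*$ whp, the node $I_k$ has a heavy sunflower of size $q$ with the same exceptional probability.

*Step 2: anchors.* Fix $\epsilon$. Whp each mode has $\Theta(\alpha)$ heavy nodes. Condition on such weights. Tuples of heavy nodes are entries independently, each with probability at least $1-\exp(-\epsilon^K)$.

Fix a choice of $q$ heavy contexts for each mode. From the heavy nodes outside these contexts, form $\Omega(\alpha)$ disjoint groups, each with $n+1$ nodes of every mode. Call a group *good* if all its tuples are entries and each of its nodes forms an entry with all $q$ contexts chosen for that node's mode.

Different groups involve different tuples. They are therefore good independently, with probability bounded away from zero. The probability that none is good is $e^{-\Omega(\alpha)}$. There are only $\alpha^{O(1)}$ choices of contexts, so whp every choice has a good group.

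Apply this to the sunflowers from Step 1. Delete one node of each mode from the good group, taking $I_k$ if it is present. The result is a scaffold. Let $\alpha\to\infty$ and then $\epsilon\to0$. ∎

**Proof of Lemma 4.2.** Fix $k$ and a nonempty set of free modes. Write the argument of $f$ as $(u,z,v)$, where $u$ belongs to mode $k$, $v$ to the free modes, and $z$ to the rest.

*Step 1: for fixed $z$, the map $u\mapsto f(u,z,\cdot)$ is almost surely injective.* This is Bulinskaya's covering argument (see Azaïs and Wschebor, 2009). Choose distinct points $v_1,\dots,v_{2d+1}$ and put
$$X(u,u')=\big(f(u,z,v_s)-f(u',z,v_s)\big)_{s\le2d+1}.$$
The RBF kernel is strictly positive definite. Hence the density of $X(u,u')$ is bounded uniformly on the compact set $\{\|u-u'\|\ge b\}$, for each $b>0$.

If $X$ is $\Lambda$-Lipschitz and has a zero in this set, then $\|X\|\le\Lambda r$ at one of the $O(r^{-2d})$ points of an $r$-net. This has probability $O(r^{-2d}(\Lambda r)^{2d+1})$, which tends to zero with $r$. The paths of $f$ are smooth, so letting $\Lambda\to\infty$ and $b\to0$ proves the claim.

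*Step 2: the selected anchors are close to $I_k$.* Condition on $T^\alpha$ and $\mathbf I$. Let $u_0$ be the embedding of $I_k$, and let $\Delta_k$ be the largest distance from $u_0$ to the embedding of a selected anchor.

The law of $\Delta_k$ depends only on $p,n,q$ and the set of free modes. Indeed, $u_0$, the anchor embeddings $u_a$, the shared part $z$ and the free parts $v_1,\dots,v_q$ are independent and uniform. We may realize these experiments for all $n,q$ on one probability space. As $q\to\infty$, almost surely
$$D_k(a)\to G(u_a)+2/\tau,\qquad G(u)=\int\big(f(u,z,v)-f(u_0,z,v)\big)^2dv.$$
So for large $q$, every selected anchor has $G(u_a)\le G_{(p)}$, the $p$-th smallest of the $n$ values of $G$.

As $n\to\infty$, $G_{(p)}\to0$, because $G$ is continuous and $G(u_0)=0$. By Step 1, $u_0$ is the only zero of $G$. Compactness gives $\lim_n\limsup_q\Delta_k=0$ almost surely. Since $\Delta_k$ is bounded, $\lim_n\limsup_q\mathbb E\Delta_k^4=0$. This holds for each of the finitely many sets of free modes.

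*Step 3: the error.* By condition 3 of a scaffold, the entries averaged in (3) are not used in the selection. Their noise is therefore independent of it, and
$$\mathbb E(\hat y-f(\mathbf x_{\mathbf I}))^2\le\frac1{\tau p}+\mathbb E\Big[\mathrm{Lip}(f)^2\Big(\sum_k\Delta_k\Big)^2\Big].$$
All moments of $\mathrm{Lip}(f)$ are finite by Fernique's theorem. Apply Cauchy–Schwarz, and choose $p$, then $n$, then $q$ large. ∎

**Proof of Theorem 3.1(b).** Necessity is part (a). When there is no scaffold, the prediction $0$ has mean squared error $1$. Lemmas 4.1 and 4.2 therefore give $\limsup\mathcal R(\alpha)\le\epsilon$ for every $\epsilon>0$. ∎

**Proof of Corollary 3.1.1.** Concavity gives $t\psi_k'(t)\le2(\psi_k(t)-\psi_k(t/2))$, so $\chi_k(t)\to0$. Since $P_k\to\infty$, (4) shows that the number of draws of $I_k$ diverges in probability. Some mode other than $k$ has finite mean, so by (F) the degree diverges too. ∎

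## C. Proofs for Section 3.2

**Proof of Proposition 3.2.** We have $\psi_1(t)=\log(1+t)+O(1)$, and $K-1\ge2$ modes have finite mean. Corollary 3.1.1 gives completability.

Let $Y^*$ be the largest $Y$ among the added nodes with labels below $\alpha$. By Borel–Cantelli, eventually along $\alpha=2^n$,
$$\alpha^{1/(K-1)}/\log\alpha\le Y^*\le\alpha.$$
For $k\ge2$, eventually $\psi_k(P_k)\ge Y^*$. The conditional Poisson law of $M_k$ and the dyadic argument give $M_k\ge\alpha^{1+1/(K-1)-o(1)}$. Together with $M_1\ge c\alpha$, this gives $S\ge\alpha^{K+1-o(1)}$.

Entries with no added node have expected number at most $\alpha^K$. For an added node of weight $e^Y$, use $1-e^{-x}\le x^{1/Y}$ and
$$\int w^{1/Y}w^{-1}e^{-w}dw=\Gamma(1/Y)\le Y.$$
Its expected degree is at most $e\,\alpha^{K-1}Y^{K-1}$. Since $\mathbb E[Y^{K-1};Y\le\alpha]=O(\log\alpha)$, the added nodes with $Y\le\alpha$ contribute $O(\alpha^K\log\alpha)$ entries in expectation. Markov's inequality and the dyadic argument give $N\le\alpha^{K+o(1)}$. ∎

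**Proof of Theorem 3.3.** Implied constants may depend on $K$ and on the sequence $(L_m)$, but not on $m$.

For $r>j$ we have $s_r\le h_j^{1-K}(\beta_j/\beta_r)^B$. Since $B-A\ge2K$,
$$\sum_{r>j}\beta_r^As_r\le2L_{j+1}^{-2K}\,\beta_j^A\,h_j^{1-K}.\tag{5}$$
Taking $j=0$ shows that the leaves have mean weight at most $1$ per unit time. The hubs have total intensity at most $2$. So (2) is a Lévy measure.

Put $t_m=\beta_{m-1}\sqrt{L_m}$. Fix a large $m$, write $L=L_m$ and $\beta=\beta_m$, and consider $\alpha\in[t_m,t_{m+1})$. Note that $t_{m+1}\le\sqrt{2L}\,\beta\le L\beta$.

*Step 1: the hubs.* Except with probability $O(L^{-1/2})$, every mode has the following properties.

(i) At least $\sqrt L/2$ hubs of level $m-1$ have labels below $t_m$.

(ii) No hub of level above $m$ has a label below $t_{m+1}$.

(iii) For $j\in\{m-1,m\}$, the leaves and the hubs of level at most $j$ with labels below $t_{m+1}$ have total weight at most $L^2h_j$.

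Indeed, the count in (i) is $\mathrm{Poisson}(\sqrt L)$. The count in (ii) has mean at most $2t_{m+1}/\beta_{m+1}\le2L^{-1/2}$. The weight in (iii) has mean at most $3t_{m+1}h_j/\beta_j=O(L^{3/2}h_j)$.

*Step 2: degrees diverge.* Fix $k$ and condition on the other modes, assuming that they satisfy (i)–(iii). Put $j=m$ if one of them has a hub of level $m$ with label below $\alpha$. Otherwise put $j=m-1$. In both cases $P_k\le(L^2h_j)^{K-1}$.

There are at least $\sqrt L/2$ contexts of weight at least $1/s_j$. If $j=m-1$, use hubs of level $m-1$ in all modes. If $j=m$, combine one hub of level $m$ with hubs of level $m-1$ in the remaining $K-2$ modes. This gives $\sqrt L/2$ choices because $K\ge3$.

Hence the degree of any node of weight at least $s_j$ dominates $X\sim\mathrm{Bin}(\lceil\sqrt L/2\rceil,1-e^{-1})$. The expected number of such nodes is at least $\alpha\beta_j^A$, and each is active with probability at least $1/2$.

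All other nodes are leaves of level above $j$. By (5) and $L_{j+1}\ge L$, the expected number of them that are active is at most
$$\alpha P_k\sum_{r>j}\beta_r^As_r\le2L^{-2}\alpha\beta_j^A.$$
The active nodes, marked by their degrees, form a Poisson process. The conditional probability of $\deg I_k\le q$ is thus a ratio of expected counts, and it is at most
$$2\,\mathbb P(X\le q)+4L^{-2}\to0.$$
By Theorem 3.1(b), the process is completable.

*Step 3: there are many nodes.* Given (i) for the other modes, each leaf of level $m-1$ with label below $t_m$ is active at time $t_m$ with probability at least $1/2$. So $M_k$ dominates a Poisson variable with mean
$$\tfrac12t_m\beta_{m-1}^A=\tfrac12\sqrt L\,\beta_{m-1}^{3K-3}.$$
Except with probability $O(L^{-1/2})$, for all $\alpha\ge t_m$,
$$\min_kM_k\ge(\beta/L)^{3K-3}.\tag{6}$$

*Step 4: there are few entries.* Let $\rho'$ be (2) with the hubs above level $m$ removed. The entries at time $t_{m+1}$ that contain no such hub have expected number
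$$t_{m+1}^K\int(1-e^{-w_1\cdots w_K})\prod_k\rho'(dw_k).$$
We bound the integrand by $(w_1\cdots w_K)^{y/B}$, choosing $y\in[0,B]$ according to the type of the tuple. A hub position contributes $\sum_{j\le m}\beta_j^{y-1}$. This is at most $2$ for $y=0$ and at most $2\beta^{y-1}$ for $y\ge2$. For leaves, $s_j^{y/B}=L_j^{y(K-2)}\beta_j^{-y(K-1)}$. There are four types.

* **No leaf.** With $y=0$, the contribution is $O(1)$.
* **One leaf, of level at most $m$.** With $y=2$, the leaf contributes $\sum_{j\le m}L_j^{2K-4}\beta_j^{K-2}=O(L^{2K-4}\beta^{K-2})$. The hubs contribute $O(\beta^{K-1})$. The product is $O(L^{2K-4}\beta^{2K-3})$.
* **One leaf, of level above $m$.** With $y=B$, (5) gives $O\big(\beta^Ah_m^{1-K}(h_m/\beta)^{K-1}\big)=O(\beta^{2K-3})$.
* **At least two leaves.** With $y=3$, each leaf contributes $\sum_jL_j^{3K-6}\beta_j^{-1}$. This series converges by the ratio test, since $L_{j+1}\le2L_j$ and $L_j\to\infty$. There are at most $K-2$ hubs, so the contribution is $O(\beta^{2K-4})$.

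Multiplying by $t_{m+1}^K\le(L\beta)^K$ gives $O(L^{3K-4}\beta^{3K-3})$. By Markov's inequality and (ii), except with probability $O(L^{-1/2})$, for all $\alpha<t_{m+1}$,
$$N\le(L\beta)^{3K-3}.\tag{7}$$

*Step 5: conclusion.* By (6) and (7), with probability $1-O(L_m^{-1/2})$, every $\alpha\in[t_m,t_{m+1})$ satisfies
$$N\le L_m^{6K-6}\min_kM_k,\qquad S\ge2^m.$$
For (a), let $L_m$ grow so slowly that $L_m^{6K}\le\inf_{s\ge2^m}g(s)$ for large $m$. For (b), the sequence $(m+3)^3$ is admissible and $\sum_mL_m^{-1/2}<\infty$. Borel–Cantelli and $m=O(\log S)$ give the bound. ∎

## D. Proof of Theorem 3.4

Let $M(\alpha)$ be the number of active rows, and put $Z(\alpha)=M(\alpha)/\alpha$. By Lemma A.1, $M(\alpha)\to\infty$ almost surely, so zero denominators can be ignored.

Step 1 shows that $Z$ grows slowly over a bounded range of scales, in a weak sense. This does not exclude rare, enormous jumps of the kind used in Theorem 3.3. Steps 2–4 control such jumps through medians.

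*Step 1: thinning.* We claim that for each fixed $L>1$,
$$\limsup_{\alpha\to\infty}\mathbb E\Big(1-\frac{Z(\alpha)}{Z(L\alpha)}\Big)_+\le\zeta\log L.\tag{8}$$

Fix $\lambda\in(0,1)$. By exchangeability, $T^{(1-\lambda)\alpha}$ is obtained from $T^\alpha$ by dropping each node independently with probability $\lambda$. The fraction of rows that are kept tends to $1-\lambda$ in $L^1$.

A kept row becomes inactive only if all its columns are dropped. This has probability $\lambda$ for a row of degree one. It has probability at most $\lambda^2$ for any other row, because two entries of a row have different columns. This is the point at which $K=2$ matters. Therefore
$$\limsup_{\alpha\to\infty}\mathbb E\Big(1-\frac{Z((1-\lambda)\alpha)}{Z(\alpha)}\Big)_+\le\lambda\zeta+\lambda^2.$$

Take $1-\lambda=L^{-1/n}$, so that $\lambda\le(\log L)/n$. Write $Z(\alpha)/Z(L\alpha)$ as a product of $n$ such ratios $r_j\ge0$, and use $(1-\prod_jr_j)_+\le\sum_j(1-r_j)_+$. The left side of (8) is at most $\zeta\log L+(\log L)^2/n$. Let $n\to\infty$.

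*Step 2: independent copies.* Fix an integer $J\ge3$ and $\epsilon\in(0,1)$. For $j\le J$, let $\alpha Z_j$ count the active rows of the diagonal block $[(j-1)\alpha,j\alpha)^2$. By exchangeability and dissociation, $Z_1,\dots,Z_J$ are independent copies of $Z(\alpha)$.

Let $Q_j\le M(J\alpha)$ count the rows in $[0,J\alpha)$ that have an entry in the $j$-th column interval. Given the unlabeled pattern of $T^{J\alpha}$ and the column labels, $\alpha Z_j\sim\mathrm{Bin}(Q_j,1/J)$. Also $Q_j\ge\alpha Z_j\to\infty$ in probability. Hence whp
$$Z(J\alpha)\ge(1-\epsilon)\max_jZ_j.$$

Let $\mu(\alpha)$ be a median of $Z(\alpha)$. It is positive for large $\alpha$. The last display gives
$$\tfrac12\le\mathbb P\Big(Z(\alpha)\le\frac{\mu(J\alpha)}{1-\epsilon}\Big)^J+o(1),\qquad \mathbb P\big(Z(J\alpha)<(1-\epsilon)\mu(\alpha)\big)\le2^{-J}+o(1).$$
Both $1-2^{-1/J}$ and $2^{-J}$ are less than $1/J$. So for large $\alpha$,
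$$\mathbb P\Big(Z(\alpha)>\frac{\mu(J\alpha)}{1-\epsilon}\Big)\le\frac1J,\qquad\mathbb P\big(Z(J\alpha)<(1-\epsilon)\mu(\alpha)\big)\le\frac1J.\tag{9}$$

*Step 3: growth of the median.* Put $L=J^2e^J$ and $t=J\alpha$. Apply the first bound of (9) at $\alpha$ and the second at $L\alpha/J=e^Jt$. With probability at least $1-2/J$,
$$\frac{Z(\alpha)}{Z(L\alpha)}\le\frac{\mu(t)}{(1-\epsilon)^2\mu(e^Jt)}.$$
Insert this in (8) and let $\epsilon\to0$:
$$\liminf_{t\to\infty}\frac{\mu(t)}{\mu(e^Jt)}\ge1-x,\qquad x=\frac{\zeta\,(J+2\log J)}{1-2/J}.$$
Since $M$ is monotone, $\mu$ is bounded on compact subintervals of $(0,\infty)$. If $x<1$, iteration gives
$$\mu(t)\le t^{\sigma+o(1)},\qquad\sigma=-\frac{\log(1-x)}J.$$

*Step 4: an almost sure bound.* The number of active rows in $[0,n^2\alpha)^2$ is at least the number in each of its $n^2$ independent diagonal blocks. So for all $n$ and $\alpha$,
$$\mathbb P\big(M(\alpha)\le n^2\alpha\,\mu(n^2\alpha)\big)^{n^2}\ge\tfrac12.$$
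The event inside thus fails with probability at most $n^{-2}$. Take $\alpha=2^n$. Borel–Cantelli gives $M(\alpha)\le\alpha^{1+\sigma+o(1)}$ almost surely. The same argument applies to columns, so Lemma A.1 gives $\gamma\le\sigma$.

If $\zeta=0$, then $\sigma=0$. For small $\zeta>0$, take $J=\lceil\zeta^{-1/2}\rceil$. As $\zeta\downarrow0$ we have $x=(1+o(1))\zeta J\to0$, and hence $\sigma=(1+o(1))\zeta$. Define $\Psi(\zeta)$ to be this $\sigma$ below an absolute threshold. Above the threshold, let it be the trivial bound $1/2$. Then $\Psi(\zeta)\le C\zeta$.

Finally, Theorem 3.1(a) gives $\limsup\mathcal R(\alpha)\ge c_1\zeta\ge(c_1/C)\gamma$. ∎

## E. Proofs of Theorem 3.5 and Proposition 3.6

When all means are finite, $P_k/\alpha^{K-1}$ converges almost surely to a constant $b_k>0$, and $\mathbb EP_k=b_k\alpha^{K-1}$. The total number of draws is conditionally Poisson with mean $\prod_kW_k$. Chebyshev's inequality and the dyadic argument then give, almost surely for large $\alpha$,
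$$N=O(\alpha^K),\qquad M_k\ge c\,\alpha\,\psi_k(\alpha^{K-1}).\tag{10}$$
Here concavity of $\psi_k$ absorbs constant factors in its argument.

**Proof of Theorem 3.5.** Put $t=(1+\epsilon)b_k\alpha^{K-1}$. Whp $t/(1+\epsilon)^2\le P_k\le t$. Since $\psi_k$ increases and $\psi_k'$ decreases, this implies $\chi_k(P_k)\ge\chi_k(t)/(1+\epsilon)^2$.

A node with one draw has degree one. By (4), letting $\epsilon\to0$ gives $\limsup_{t\to\infty}\chi_k(t)\le\zeta$. Now $\chi_k$ is the derivative of $\log\psi_k$ with respect to $\log t$, so $\psi_k(t)\le t^{\zeta+o(1)}$. By Jensen's inequality,
$$\mathbb EM_k\le\alpha\,\psi_k(b_k\alpha^{K-1})\le\alpha^{1+(K-1)\zeta+o(1)}.$$
Markov's inequality and the dyadic argument give the same bound on $M_k$ almost surely. Lemma A.1 gives the inequality. A completable process has $\zeta=0$ by Theorem 3.1(a).

For the generalized Gamma process, $\psi_k(t)=((1+t)^\sigma-1)/\sigma$, so $\chi_k(t)\to\sigma$. By (F), the probability that $I_k$ has several draws but degree one tends to zero. Thus $\zeta=\sigma$, and (10) gives the reverse inequality. ∎

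**Proof of Proposition 3.6.** For $x\ge0$ put
$$H(x)=\sqrt x+\log g\big(e^{(K^2+1)x}\big),\qquad\varphi(x)=\inf_{\epsilon>0}\Big\{\epsilon x+\sup_{y\ge0}\big(H(y)-\epsilon y\big)\Big\}.$$
Since $H(x)=o(x)$, the function $\varphi\ge H$ is concave, nondecreasing and $o(x)$. Its slope tends to zero, so $\ell(t)=e^{\varphi(\log t)}$ is slowly varying and unbounded.

In every mode, use the measure $\rho$ on $(0,1]$ with $\rho[w,1]=\ell(1/w)$. Its mean $\int_0^1\ell(1/w)\,dw$ is finite. For large $t$ we have $\ell(t/x)\le\ell(t)\max(1,x^{-1/2})$ on $0<x\le t$. Dominated convergence gives
$$\psi(t)=\int_0^te^{-x}\ell(t/x)\,dx\sim\ell(t).$$
So $\psi$ is slowly varying, and the process is completable by Corollary 3.1.1.

By (10), eventually $S\le N^K\le\alpha^{K^2+1}$, and therefore $g(S)\le\ell(\alpha)$. Also by (10), $N/S=O(\ell(\alpha)^{-K})$. Since $K\ge2$ and $\ell\to\infty$, eventually $N/S\le1/\ell(\alpha)\le1/g(S)$. ∎
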